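# A short proof of the cost bounds for context-aware multi-fidelity importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity importance sampling fits a biasing density to a cheap surrogate model and removes the resulting error by re-weighting with a high-fidelity model. Alsup and Peherstorfer bounded the total cost of reaching a prescribed mean-squared error when the surrogate fidelity is chosen according to the tolerance. Their proof splits a $\chi^2$ divergence into two second moments, analyzes a convex program, and treats exponential and algebraic rates separately. This note obtains both cost bounds from one pointwise estimate of the importance weight and one substitution, with no additional assumptions. The argument also avoids two gaps in the original derivation, which concern a ratio of normalizing constants and the use of coarse surrogates. Any constants for which the original derivation is valid can be kept. Two examples show that otherwise the constants may have to change, and explicit replacements are given.

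**Keywords:** multi-fidelity methods, importance sampling, $\chi^2$ divergence, Laplace approximation, cost complexity

## 1. Introduction

A surrogate model that only guides the sampling of a high-fidelity model does not have to be accurate. Its error increases the number of samples needed, but it does not change the limit of the estimator. One therefore has to decide how much of a budget to spend on the surrogate and how much on sampling. Alsup and Peherstorfer [2, Theorem 2] address this question for multi-fidelity importance sampling (MFIS). They bound the cost of reaching a mean-squared error (MSE) of $\epsilon$ by a sampling term of order $\epsilon^{-1}$ plus a training term of lower order. This note gives a short, self-contained proof of that theorem.

Three lines of earlier work are relevant. First, MFIS was introduced in [7], and the balance between training and sampling was studied for control variates in [5, 6]. Second, the sample size of importance sampling is governed by divergences between the target and the biasing density [1, 3]. Like [2], we use the MSE bound of [1]. Third, comparing densities through pointwise bounds on their potentials is standard for Bayesian inverse problems [9]. Laplace approximations are analyzed as biasing densities in [4, 8], and [4] also uses a pointwise bound on the weight to control a $\chi^2$ divergence. The closest work is [2] itself, from which we take the setting, the form of the cost bound, and the scaling of the fidelity. We know of no other proof of its theorem.

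Our proof rests on two observations. The first is that the surrogate density does not appear in the importance weight. The two assumed bounds on the potentials can therefore be added before anything is integrated. The second is that, for both types of rates, the cost of the surrogate is a power of its error. Prescribing the error then settles both cases at once, without any optimization.

Section 2 introduces the estimator and its cost. Section 3 proves the theorem and compares its constants with those of [2]. Section 4 gives the two examples, which are not needed for the proof. All references to [2] are to the arXiv version dated September 14, 2021.

## 2. Importance sampling and the cost model

Section 2.1 fixes notation, Section 2.2 bounds the sampling error, and Section 2.3 states the problem.

### 2.1. Notation and setting

On $\mathbb R^d$, consider a target density $p$ and, for each fidelity $h>0$, a surrogate density $p_h$ and a biasing density $q_h$:
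$$
p=\frac{e^{-\Phi}}{Z},\qquad p_h=\frac{e^{-\Phi_h}}{Z_h},\qquad q_h=\frac{e^{-\tilde\Phi_h}}{\tilde Z_h}.
$$
The potentials are real-valued and measurable. For a bounded measurable function $f$, the MFIS estimator of $\mathbb E_p[f]$ is
$$
\hat f_{h,m}=\frac{\sum_{i=1}^m w(\theta^{(i)})f(\theta^{(i)})}{\sum_{i=1}^m w(\theta^{(i)})},\qquad w=\frac{p}{q_h},
$$
where $\theta^{(1)},\dots,\theta^{(m)}$ are independent samples from $q_h$. The normalizing constants cancel in this quotient. We write
$$
\rho(h)=\chi^2(p\,\|\,q_h)+1=\mathbb E_{q_h}[w^2]=\mathbb E_p[w].
$$

### 2.2. Sampling error

The following bound is due to Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart [1, Theorem 2.1]:
$$
\mathbb E\big[(\hat f_{h,m}-\mathbb E_p[f])^2\big]\le \frac{4\|f\|_{L^\infty}^2\,\rho(h)}{m}. \tag{1}
$$
We recall the standard argument. Let $S$ and $W$ be the sample means of $wf$ and $w$. Their expectations are $\mathbb E_p[f]$ and $1$, and their variances are at most $\|f\|_{L^\infty}^2\rho(h)/m$ and $\rho(h)/m$. Since $\hat f_{h,m}=S/W$,
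$$
\hat f_{h,m}-\mathbb E_p[f]=(S-\mathbb E_p[f])+\hat f_{h,m}(1-W).
$$
Almost surely $|\hat f_{h,m}|\le\|f\|_{L^\infty}$, so the triangle inequality in $L^2$ gives (1).

### 2.3. Problem formulation

Fitting $q_h$ takes $M$ surrogate evaluations, each of cost $c(h)$. Every sample takes one high-fidelity evaluation of cost $C>0$. Thus
$$
\operatorname{cost}(\hat f_{h,m})=mC+Mc(h).
$$
Given $0<\epsilon\le1$, we seek $h$ and $m$ for which this cost is small and the MSE is below $\epsilon$.

## 3. Cost bounds for context-aware importance sampling

Section 3.1 bounds $\rho(h)$. Section 3.2 explains how Laplace approximations fit the assumptions. Section 3.3 proves the cost bound and discusses its constants.

### 3.1. A direct bound on the $\chi^2$ divergence

Both assumptions below are among the hypotheses of [2, Theorem 1], and hence of [2, Theorem 2].

**Assumption 1** (Tails of the target). There is a symmetric positive-definite matrix $A$, with smallest eigenvalue $\lambda$, such that $G=\mathbb E_p[e^{\theta^TA\theta}]<\infty$.

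**Assumption 2** (One-sided errors of the potentials). There are constants $\tau_0,\omega_0>0$ and positive functions $\delta,\gamma$, with $\delta(h)\to0$ as $h\to0$, such that for all sufficiently small $h$ we have $\gamma(h)\le\lambda/4$ and, for all $\theta$,
$$
\Phi_h(\theta)-\Phi(\theta)\le\delta(h)\big(\|\theta\|^2+\tau_0\big),\qquad
\tilde\Phi_h(\theta)-\Phi_h(\theta)\le\gamma(h)\big(\|\theta\|^2+\omega_0\big).
$$

Every sub-Gaussian density satisfies Assumption 1 for some $A$. Indeed, if $\mathbb E_p[e^{\theta_i^2/t^2}]\le2$ for each coordinate, then $\mathbb E_p[e^{\|\theta\|^2/(dt^2)}]\le2$ by convexity.

**Theorem 1.** *Under Assumptions 1 and 2, set $K_*=Ge^{\omega_0\lambda/4}$. For all sufficiently small $h$,*
$$
\rho(h)\le\frac{\tilde Z_h}{Z}\,G\,e^{\tau_0\delta(h)+\omega_0\gamma(h)}\le\frac{\tilde Z_h}{Z}\,K_*\,e^{\tau_0\delta(h)}. \tag{2}
$$

*Proof.* For small $h$ we have $\delta(h)+\gamma(h)\le\lambda$. Adding the two inequalities of Assumption 2 then gives
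$$
w(\theta)=\frac{\tilde Z_h}{Z}\,e^{\tilde\Phi_h(\theta)-\Phi(\theta)}\le\frac{\tilde Z_h}{Z}\,e^{\theta^TA\theta+\tau_0\delta(h)+\omega_0\gamma(h)}.
$$
Take the expectation under $p$. ∎

The first inequality in (2) is Equation (14) of [2]. There it is reached through the Cauchy–Schwarz inequality and separate $L^2(p)$ estimates of $p/p_h$ and $p_h/q_h$.

### 3.2. Laplace approximations as biasing densities

The biasing density in [2] is the Laplace approximation
$$
\tilde\Phi_h(\theta)=\Phi_h(\mu_h)+\tfrac12(\theta-\mu_h)^T\Sigma_h^{-1}(\theta-\mu_h),
$$
where $\mu_h$ is a global minimizer of $\Phi_h\in\mathcal C^2$ and $\Sigma_h^{-1}$ is the Hessian at $\mu_h$. Proposition 1 of [2] assumes, with $\sigma,v>0$ and uniformly in $h$, that
$$
\Sigma_h\succeq\sigma^2I,\qquad \Phi_h(\theta)\ge V-v\|\theta\|^2,\qquad \Phi_h(\theta)\to\infty\ \text{ as }\|\theta\|\to\infty. \tag{3}
$$
These conditions serve to verify the second inequality of Assumption 2, which can be done directly. Because $\Phi_h(\mu_h)\le\Phi_h(\theta)$,
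$$
\tilde\Phi_h(\theta)-\Phi_h(\theta)\le\frac{\|\theta-\mu_h\|^2}{2\sigma^2}\le\sigma^{-2}\big(\|\theta\|^2+\|\mu_h\|^2\big).
$$
For small $h$ the modes $\mu_h$ are bounded, by the last condition in (3) and $\Phi_h(\mu_h)\le\Phi_h(0)\le\Phi(0)+\tau_0\delta(h)$. So $\gamma=\sigma^{-2}$ is one possible choice. The restriction $\gamma\le\lambda/4$ remains a hypothesis, as in [2]. The proof below uses only Assumptions 1 and 2.

### 3.3. Balancing fidelity and sample size

#### 3.3.1. Error and cost rates

The two types of rates considered in [2] are listed below, together with an exponent $s\in(0,1)$.

| Rates | $\delta(h)$ | $c(h)$ | $s$ | $1-s$ |
|---|---|---|---|---|
| exponential, $\alpha,\beta>1$ | $\alpha^{-1/h}$ | $\beta^{1/h}$ | $1/(1+\log_\alpha\beta)$ | $1/(1+\log_\beta\alpha)$ |
| algebraic, $\alpha,\beta>0$ | $h^\alpha$ | $h^{-\beta}$ | $\alpha/(\alpha+\beta)$ | $\beta/(\alpha+\beta)$ |

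In both rows, $\delta$ increases continuously from $0$, $c$ decreases, and
$$
c(h)=\delta(h)^{(s-1)/s}. \tag{4}
$$

#### 3.3.2. The cost bound

**Theorem 2.** *Let Assumptions 1 and 2 hold with either type of rates. Then there are constants $h_0,\tilde K_0,K_1>0$, independent of $f$ and $\epsilon$, such that*
$$
\min\{\rho(h),\rho(h_0)\}\le\tilde K_0e^{K_1\delta(h)}\quad\text{for }0<h\le h_0, \tag{5}
$$
$$
Mc(h_0)\le M+CK_1\delta(h_0). \tag{6}
$$
*Take any such constants and set $K_0'=4\|f\|_{L^\infty}^2\tilde K_0+1$. For every $0<\epsilon\le1$ there are $h^*>0$ and $m^*\in\mathbb N$ such that $\hat f_{h^*,m^*}$ has MSE less than $\epsilon$ and*
$$
\operatorname{cost}(\hat f_{h^*,m^*})\le\frac{CK_0'}{\epsilon}\,e^{K_1\epsilon^s}+M\epsilon^{s-1}. \tag{7}
$$
*Condition (6) is not needed when $\epsilon^s\le\delta(h_0)$.*

Inserting the two values of $s$ into (7) gives exactly the two bounds of [2, Theorem 2].

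*Proof.* Choose $h_0$ so that (2) holds on $(0,h_0]$. In particular $\rho(h_0)<\infty$, so the constants
$$
\tilde K_0=\min\Big\{K_*\sup_{h\le h_0}\frac{\tilde Z_h}{Z},\ \rho(h_0)\Big\},\qquad
K_1=\max\Big\{\tau_0,\ \frac{M(c(h_0)-1)}{C\delta(h_0)}\Big\} \tag{8}
$$
are finite. They satisfy (5) by (2), and (6) by definition.

Now take any constants as in the statement, and define $h\le h_0$ by $\delta(h)=\min\{\epsilon^s,\delta(h_0)\}$. If $\epsilon^s\le\delta(h_0)$, then $c(h)=\epsilon^{s-1}$ by (4). Otherwise $h=h_0$ and (6) applies. Since $\epsilon^{s-1}\ge1$, in either case
$$
Mc(h)\le M\epsilon^{s-1}+CK_1\epsilon^s .
$$
Put $E=e^{K_1\epsilon^s}$. By (5), some $h^*\in\{h,h_0\}$ satisfies $\rho(h^*)\le\tilde K_0E$. Let $m^*$ be the smallest integer greater than $4\|f\|_{L^\infty}^2\tilde K_0E/\epsilon=(K_0'-1)E/\epsilon$. By (1), the MSE is less than $\epsilon$. Since $c(h^*)\le c(h)$,
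$$
m^*C+Mc(h^*)\le\frac{C(K_0'-1)E}{\epsilon}+C(1+K_1\epsilon^s)+M\epsilon^{s-1}.
$$
Finally, $1+K_1\epsilon^s\le E\le E/\epsilon$, which gives (7). ∎

#### 3.3.3. Discussion of the constants

The constants in [2, Theorem 2] are those of the inequality
$$
\rho(h)\le\tilde K_0e^{K_1\delta(h)}, \tag{9}
$$
which is asserted there for small $h$ and then used without restriction on $h$. Since (9) implies (5), Theorem 2 covers each way of reading that statement.

1. **If (9) holds for all $h$,** then (5) holds for every $h_0$. Condition (6) holds for large $h_0$, because $\lim_{h\to\infty}c(h)\le1$ and $\delta$ is positive and increasing. We obtain (7) for all $0<\epsilon\le1$ with the same $\tilde K_0$ and $K_1$.

2. **If (9) holds on $(0,h_0]$,** we obtain (7) with the same constants whenever the fidelity chosen in [2] lies in that interval. That fidelity is the solution of $\delta(h)=\epsilon^s$, and it can serve as $h^*$ in our proof. The remaining tolerances are covered by increasing $K_1$ until (6) holds. The new value may depend on $M/C$, and Section 4.3 shows that a dependence of the constants on $M/C$ cannot be avoided.

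3. **If only the hypotheses of [2] are granted,** we obtain (7) for all $0<\epsilon\le1$ with the constants (8).

The third case is needed because the hypotheses do not imply (9). In [2], inequality (9) is deduced from (2), with $\tilde K_0=K_*$ and $K_1=\tau_0$, through the claim $\tilde Z_h\le Z$ in Equation (15). However, an upper bound on $\tilde\Phi_h$ bounds $\tilde Z_h$ from below, not from above. When $\tilde Z_h\le Z$ does hold, Theorem 1 recovers these constants. Section 4.2 shows that in general (7) is false with them.

**Remark 1.** For Laplace approximations satisfying (3) and Assumptions 1 and 2, inequality (9) holds for small $h$ with some constants if and only if $\limsup_{h\to0}\tilde Z_h<\infty$. Sufficiency follows from (2). For necessity, the last two conditions in (3) give a constant $L$ with $\Phi_h\ge-L$ for all $h$. Hence $q_h\le e^L/\tilde Z_h$, and
$$
\rho(h)\ge e^{-L}\tilde Z_h\int p^2\,\mathrm d\theta. \tag{10}
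$$

## 4. Examples

Section 4.1 records a lower bound on the MSE. Sections 4.2 and 4.3 apply it to two problems that satisfy all hypotheses of [2, Theorem 1 and Proposition 1].

### 4.1. Common setup

Let $d=1$, $J=[-1,1]$ and $f=2\cdot\mathbf 1_J/p(J)$, so that $\mathbb E_p[f]=2$. Suppose that $\tilde\Phi_h(\theta)=a\theta^2$ with $0<a\le\eta\le1$. Then $q_h(J)\le2\sqrt{a/\pi}\le2\sqrt\eta$. As in the usual lower bounds for importance sampling [3], consider the event that all samples miss $J$. On this event $\hat f_{h,m}=0$, and its probability is at least $1-2m\sqrt\eta$. Therefore
$$
\mathbb E\big[(\hat f_{h,m}-\mathbb E_p[f])^2\big]\ge2\qquad\text{whenever } m\le\frac1{4\sqrt\eta}. \tag{11}
$$

### 4.2. A target with a flat mode

For either type of rates, let
$$
\Phi(\theta)=\theta^4,\qquad\Phi_h(\theta)=\theta^4+a_h\theta^2,\qquad a_h=\eta\min\{\delta(h),1\}.
$$
The potentials are smooth, $\Phi_h\to\Phi$ pointwise, and the Laplace potential is $\tilde\Phi_h(\theta)=a_h\theta^2$. Assumptions 1 and 2 hold with $A=12$, $\gamma=3$ and $\tau_0=\omega_0=1$. Conditions (3) hold with $\sigma^2=1/2$, $V=0$ and $v=1$. None of these constants depends on $\eta$.

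Here $\tilde Z_h=\sqrt{\pi/a_h}\to\infty$ as $h\to0$. By (10), inequality (9) fails for every choice of constants.

Next fix $0<\epsilon\le1$, and let $B$ be the right-hand side of (7) with $\tilde K_0=K_*$ and $K_1=\tau_0$. This number does not depend on $\eta$, so we may set $\eta=(C/(4B))^2$. An estimator of cost at most $B$ has $m\le B/C$, and by (11) its MSE is at least $2$, whatever its fidelity. Thus the cost bound fails with these constants.

### 4.3. Poor coarse surrogates

Let $\delta(h)=h$, $c(h)=1/h$ and $\Phi(\theta)=\theta^2$. Put $\Phi_h=\Phi$ for $h\le1/2$ and $\Phi_h(\theta)=\eta\theta^2$ for $h>1/2$. Then $\tilde\Phi_h=\Phi_h$ and (3) holds. Assumptions 1 and 2 hold with $A=3/4$, $\gamma=1/8$ and $\tau_0=\omega_0=1$. On $(0,1/2]$ we have $\rho=1$, so (9) holds there for any $\tilde K_0\ge1$ and $K_1>0$.

Fix such constants, and take $\epsilon=1$ and $M\ge CK_0'e^{K_1}$. The right-hand side $B$ of (7) is then at most $2M$, while every estimator with $h\le1/2$ costs more than $2M$. An estimator of cost at most $B$ therefore has $h>1/2$ and $m\le B/C$. For $\eta=(C/(4B))^2$, its MSE is at least $2$ by (11). Hence condition (6) cannot simply be dropped for large tolerances.
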